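# ARBITRARY LIPSCHITZ DYNAMICS AND A SHARP STEP SIZE BOUND FOR AN INERTIAL EXTRAGRADIENT ALGORITHM ON INCONSISTENT SPLIT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial extragradient algorithm of Nkwuda, Oguntuase and Abass is studied on split variational inequality problems whose two parts are solvable but have no common solution. With its Armijo search and a constant viscosity map, the algorithm can reproduce exactly, through an affine observation, the orbits of any Lipschitz self-map of a bounded subset of a Hilbert space. One linear equation and a suitable strongly monotone operator suffice.

For a constant step $\lambda<1/L$ and $\nu$-strongly monotone, $L$-Lipschitz operators, we find the best Lipschitz constant of Tseng's map. It is at most $1$ exactly when $2\lambda(L^2-\nu^2)\le\nu(1-\lambda^2L^2)$. In this range, and also for affine operators, the algorithm converges strongly under standard parameter conditions, provided its underlying map has a fixed point. Outside this range it fails on a problem in $\mathbb R^3$, for some admissible split step size.

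Without inertia and viscosity, the iterates can follow an Euler scheme for any Lipschitz vector field on the unit ball, even with a convex gradient, an arbitrarily small step and an arbitrarily small inconsistency. The earlier algorithm of Tian and Jiang can reproduce all systems that are Lipschitz close to the identity, even with an affine operator.

**MSC 2020.** 47H05; 47H09; 47J25; 49J40; 37N40.

**Key words.** Split variational inequality problems, inconsistent problems, Armijo line search, extragradient methods, inertial algorithms, chaos.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$, with metric projection $P_C$. We write $F(M)$ for the fixed point set of a map $M$ and $\operatorname{Lip}M$ for its least Lipschitz constant. A map $M:H_1\to H_1$ is

1. *nonexpansive* if $\operatorname{Lip}M\le1$, and a *contraction* if $\operatorname{Lip}M<1$;
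2. *averaged* if $M=(1-a)I+aM'$ with $0<a<1$ and $M'$ nonexpansive;
3. *$\nu$-strongly monotone* if $\langle Mx-My,x-y\rangle\ge\nu\|x-y\|^2$ for all $x,y$. The value $\nu=0$ is allowed and means *monotone*, while *strongly monotone* alone means that some $\nu>0$ works;
4. *$\kappa$-strictly pseudocontractive*, with $0\le\kappa<1$, if $\kappa I+(1-\kappa)M$ is nonexpansive.

Let $f:H_1\to H_1$ be monotone and $L$-Lipschitz, and let $VI(C,f)$ be the set of $x\in C$ with $\langle f(x),y-x\rangle\ge0$ for all $y\in C$. Let $A\neq0$ be a bounded linear operator from $H_1$ to a real Hilbert space $H_2$, and let $T$ be $\kappa$-strictly pseudocontractive on $H_2$. The split variational inequality problem of [20, 14], which extends that of Censor, Gibali and Reich [8], asks for a point of

$$\Gamma=\{x\in VI(C,f):Ax\in F(T)\}.\tag{1}$$

The methods for (1) alternate a step for the constraint with a step for the variational inequality. Fix $\beta\in[\kappa,1)$ and $0<\tau<1/\|A\|^2$, and put $T_\beta=\beta I+(1-\beta)T$. The step for the constraint is the averaged map

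$$S=P_C\big(I-\tau A^*(I-T_\beta)A\big).$$

With $y=P_C(w-\lambda f(w))$, the steps of Korpelevich [12] and Tseng [21] are

$$K_\lambda w=P_C(w-\lambda f(y)),\qquad Z_\lambda w=y-\lambda(f(y)-f(w)).$$

Tian and Jiang [20] proved, for nonexpansive $T$, $\beta=0$ and $0<\lambda<1/L$, that

$$w_n=Sx_n,\qquad x_{n+1}=K_\lambda w_n\tag{2}$$

converges weakly to a point of $\Gamma$ if $\Gamma\ne\emptyset$. Nkwuda, Oguntuase and Abass [14] saved one projection by using Tseng's step, and added a line search, inertia and viscosity. We state their method with a constant split step size $\tau$.

**Algorithm 1.** Choose $\gamma>0$, $l,\mu\in(0,1)$, $\alpha_n\in(0,1)$, $\theta_n\in[0,1)$, a contraction $g$ on $H_1$, and $x_0,x_1\in H_1$.

**Step 1.** Put $u_n=x_n+\theta_n(x_n-x_{n-1})$ and $w_n=Su_n$. Let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y_n=P_C(w_n-\lambda f(w_n))$ satisfies

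$$\lambda\|f(w_n)-f(y_n)\|\le\mu\|w_n-y_n\|.\tag{3}$$

**Step 2.** Put $z_n=Z_{\lambda_n}w_n$ and $x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)z_n$.

Theorem 3.4 of [14] asserts strong convergence to $z=P_\Gamma g(z)$ when $\Gamma\neq\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\theta_n/\alpha_n\to0$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$.

**Remark 1.1.**

1. Solvability of each part of (1) often follows from coercivity or boundedness. The assumption $\Gamma\ne\emptyset$ is much harder to verify, and a small error in the data can destroy it.
2. The classical split methods do not need this assumption in order to behave well. In finite dimensions, Byrne's CQ algorithm converges to a least squares solution whenever there is one [7]. More generally, the iterates of an averaged map either converge weakly to a fixed point or tend to infinity in norm [3, 4]. This covers the method of [8] and the alternation of two resolvents [5]; see also the survey [9].
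3. This theory does not cover extragradient steps. Gorbunov, Loizou and Gidel [10, Theorem 3.2] found an operator and two points whose distance is increased by the unconstrained extragradient map. They also showed that this map is nonexpansive for affine operators. An expanded pair of points does not, however, determine what happens to orbits, which still converge when $\Gamma\ne\emptyset$.

Motivated by these observations, we ask: *what can Algorithm 1 do when both parts of (1) are solvable but $\Gamma=\emptyset$?* We have not found this question in the literature. Our answers are as follows.

- With the line search, every Lipschitz self-map of a bounded set occurs in the iteration, although the constraint is a single linear equation (Theorem 3.4). Inertia and a constant viscosity map do not remove this behaviour (Corollary 3.7).
- With a constant step, an explicit number $\Lambda$ governs which maps occur. Those with Lipschitz constant below $\Lambda$ occur for suitable $C,f,T,\tau$, and those with Lipschitz constant above $\Lambda$ do not (Theorem 3.5). This gives the exact range of $\lambda$ in which, under standard parameter conditions, Algorithm 1 converges for all $\tau$ whenever $Z_\lambda S$ has a fixed point (Theorem 3.6).
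- Without inertia and viscosity, an inconsistency of size $\delta$ can drive the iterates along any Lipschitz vector field on the unit ball, at the optimal speed of order $\delta^2$. Here $f$ is the gradient of a convex function and the constraint is linear (Theorem 3.8).
- For affine $f$, bounded $C$ and a constant step, Algorithm 1 converges under the same parameter conditions. On such data, (2) can reproduce any system Lipschitz close to the identity (Theorem 3.9). So the projection saved in [14] affects stability as well as cost.

Results showing that a structured class contains arbitrary dynamics go back to Smale [18]; see [1] for learning in games. The idea of choosing the operator independently at different stages of a method comes from Runge–Kutta stability theory [6, 15]. Complex numbers are standard worst cases for splitting methods [16], and exact contraction factors for Douglas–Rachford splitting were found in [17]. That paper also shows that pairwise inequalities do not guarantee a strongly monotone Lipschitz interpolant with the same constants. We avoid this obstacle by a logarithmic cut-off, a device related to John's slowly turning maps [11].

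## 2. PRELIMINARIES

We use the following known results.

**Lemma 2.1** (Kirszbraun–Valentine [22]). *A Lipschitz map from a subset of a Hilbert space into that space extends to the whole space with the same Lipschitz constant.*

If the map is bounded, composing the extension with the projection onto a ball gives a bounded extension.

**Lemma 2.2** ([2]; see [19] for finite sets). *Let $D$ be a subset of a Hilbert space $H$ and let $t>0$. Suppose that $\psi:D\to\mathbb R$ and $G:D\to H$ satisfy*

$$\psi(x)-\psi(x')-\langle G(x'),x-x'\rangle-\frac1{2t}\|G(x)-G(x')\|^2\ge0\qquad(x,x'\in D).\tag{4}$$

*Then $\psi$ extends to a differentiable convex function on $H$ whose gradient is $t$-Lipschitz and equals $G$ on $D$.*

**Lemma 2.3** ([23]). *Let $M$ be a nonexpansive map on a Hilbert space with $F(M)\ne\emptyset$, and let $g$ be a contraction. Suppose that $\alpha_n\in(0,1)$ and*

$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{5}$$

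*Then $v_{n+1}=\alpha_ng(v_n)+(1-\alpha_n)Mv_n$ converges strongly to the point $z=P_{F(M)}g(z)$.*

**Lemma 2.4** ([21, 13]). *Let $p\in VI(C,f)$, $w\in C$ and $y=P_C(w-\lambda f(w))$. If $\lambda\|f(w)-f(y)\|\le\mu\|w-y\|$, then*

$$\|Z_\lambda w-p\|^2\le\|w-p\|^2-(1-\mu^2)\|w-y\|^2.$$

*If $\lambda L\le\mu$, the same inequality holds for $K_\lambda$.*

**Remark 2.5.** The map $S$ is nonexpansive and fixes every point of $\Gamma$. Hence, if $\Gamma\neq\emptyset$, Lemma 2.4 gives $w_n-y_n\to0$ along every orbit that alternates $S$ with one of these steps, with a fixed $\mu<1$. A single orbit on which $\|w_n-y_n\|$ stays away from zero therefore proves that $\Gamma=\emptyset$.

## 3. MAIN RESULTS

We keep the assumptions of Section 1, except that $\Gamma$ may be empty. Write $Zw$ for $Z_\lambda w$ with $\lambda$ selected by (3), so that $z_n=ZSu_n$. If $\gamma L\le\mu$, the first trial is always accepted and $Z=Z_\gamma$.

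**Definition 3.1.** A *Lipschitz system* is a Lipschitz map $\Phi:B\to B$, where $B$ is a nonempty bounded subset of a real Hilbert space $E$. A map $M:H_1\to H_1$ *contains* $\Phi$ if there is an affine map $j:E\to H_1$, multiplying all distances by one positive factor, such that $M\circ j=j\circ\Phi$ on $B$.

Replacing $\Phi$ by $\xi\mapsto\varepsilon\Phi(\xi/\varepsilon)$ does not affect containment, $\operatorname{Lip}\Phi$ or $\operatorname{Lip}(\Phi-I)$. We may therefore assume that $B$ lies in as small a ball about $0$ as we wish.

For $0\le\nu<L$ and $0<\lambda<1/L$, put

$$t=\lambda L,\quad m=\lambda\nu,\quad\sigma=1+t^2-2m,\quad W=\sqrt{(1+t^2)^2+4(t^2-m^2)},\quad\Lambda=\frac{\sigma+W}2.$$

Then $\sigma>0$, $W\ge\max\{1,\sigma\}$, $\Lambda\ge\sigma$ and $W^2=\sigma^2+4\sigma m+4t^2$. Thus $\Lambda$ is the unique positive root of

$$\Lambda^2=\sigma(\Lambda+m)+t^2.\tag{6}$$

Since $1-\sigma(1+m)-t^2=m(1-t^2)-2(t^2-m^2)$, we have $\Lambda\le1$ if and only if

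$$2\lambda(L^2-\nu^2)\le\nu(1-\lambda^2L^2),\tag{7}$$

and $\Lambda<1$ if and only if (7) is strict.

**Lemma 3.2.** *If $f$ is $\nu$-strongly monotone and $L$-Lipschitz, then $\operatorname{Lip}Z_\lambda\le\Lambda$ for every $C$.*

*Proof.* Take $w\ne w'$, with corresponding points $y,y'$, and put

$$h=w-w',\quad u=\lambda(f(w)-f(w')),\quad q=h-u,$$
$$p=y-y',\quad v=\lambda(f(y)-f(y')),\quad r=p-v.$$

Then $Z_\lambda w-Z_\lambda w'=r+u$. After dividing all six vectors by $\|h\|$, we may assume $\|h\|=1$. The numbers $\delta_1=\langle u,h\rangle-m$ and $\delta_2=\langle v,p\rangle-m\|p\|^2$ are nonnegative. The Lipschitz condition and the firm nonexpansiveness of $P_C$ give

$$\|q\|^2\le\sigma-2\delta_1,\qquad\|r\|^2\le\sigma\|p\|^2-2\delta_2,\qquad\langle q,p\rangle\ge\|p\|^2.\tag{8}$$

Let $b=\Lambda+1$, so that $b\ge\sigma$. Using $\langle r,p\rangle=(1-m)\|p\|^2-\delta_2$ and (8), we obtain

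$$\langle r+(\Lambda+m)q,p\rangle\ge b\|p\|^2-\delta_2\ge b\Big(\|p\|^2-\frac{\delta_2}\sigma\Big)\ge\frac b2\Big(\|p\|^2+\frac{\|r\|^2}\sigma\Big)\ge\frac{b\|p\|\|r\|}{\sqrt\sigma}.$$

Therefore

$$b^2\|r\|^2\le\sigma\|r+(\Lambda+m)q\|^2.\tag{9}$$

This also holds if $p=0$, because then $r=0$. By (6), $b^2-\sigma=(2+\sigma)(\Lambda+m)$. Expanding (9) and dividing by $\Lambda+m$ gives

$$(2+\sigma)\|r\|^2-2\sigma\langle r,q\rangle\le\sigma(\Lambda+m)\|q\|^2.$$

Multiply by $2+\sigma$ and add $\sigma^2\|q\|^2$. The result is $\|(2+\sigma)r-\sigma q\|^2\le\sigma b^2\|q\|^2$, and so

$$\|(2+\sigma)r-\sigma q\|\le\frac b2(\sigma+\|q\|^2)\le b(\sigma-\delta_1).\tag{10}$$

Next, $Wb=W\Lambda+W\ge2\sigma$, whence

$$\|\sigma h+2u\|^2\le W^2+4\sigma\delta_1\le(W+b\delta_1)^2.\tag{11}$$

The vectors estimated in (10) and (11) have sum $(2+\sigma)(r+u)$. Thus

$$(2+\sigma)\|r+u\|\le b\sigma+W=(2+\sigma)\Lambda.\qquad\square$$

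The next lemma is Tseng's estimate applied to two arbitrary points. Its unconstrained case is in [10].

**Lemma 3.3.** *If $f$ is affine, monotone and $L$-Lipschitz, and $0<\lambda<1/L$, then $Z_\lambda$ is nonexpansive for every $C$.*

*Proof.* In the notation above, $\|u-v\|\le t\|h-p\|$ because $f$ is affine. Also $\langle p,v\rangle\ge0$ and $\langle p,u\rangle\le\langle p,h-p\rangle$. Hence

$$\|p+u-v\|^2\le\|p\|^2+2\langle p,h-p\rangle+t^2\|h-p\|^2=\|h\|^2-(1-t^2)\|h-p\|^2.\qquad\square$$

We first treat the line search. The test (3) compares only two points. In an inconsistent problem these points can remain far apart, and then the test says little about $f$ near either of them.

**Theorem 3.4.** *Fix $\gamma>0$ and $l,\mu,\tau\in(0,1)$, and let $\Phi$ be any Lipschitz system in $E$. Take*

$$H_1=C=E\times\mathbb R,\qquad H_2=\mathbb R,\qquad A(\xi,s)=s,\qquad T_\beta=-I,$$

*so that the constraint is $s=0$. There is a strongly monotone Lipschitz operator $f$ such that $\Gamma=\emptyset$ and $ZS$ contains $\Phi$.*

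*Proof.* Choose $c>1+\operatorname{Lip}\Phi$ and define

$$k(\xi)=\frac{\Phi(\xi)-\xi}c-(c-1)\xi\qquad(\xi\in B).$$

Then $k$ is bounded and $\operatorname{Lip}k<c$. By Lemma 2.1, extend $k$ to $E$ with both properties. For $R>0$, put

$$s_1=-\frac{(1-\mu/2)R}{2\tau},\qquad s_0=(1-2\tau)s_1,\qquad\chi(s)=P_{[0,1]}\Big(1+\frac{s-s_0}R\Big),$$

and define

$$\gamma f(\xi,s)=\Big(c\xi+\chi(s)k(\xi),\ R+\frac\mu2(s-s_0)\Big).\tag{12}$$

This operator is Lipschitz. If $x-x'=(\eta,d)$, then

$$\gamma\langle f(x)-f(x'),x-x'\rangle\ge(c-\operatorname{Lip}k)\|\eta\|^2-\frac{\sup\|k\|}R\|\eta\||d|+\frac\mu2d^2.\tag{13}$$

So $f$ is strongly monotone for large $R$.

Let $j(\xi)=(\xi,s_1)$ and $\xi\in B$. Then $w=Sj(\xi)=(\xi,s_0)$, and the first trial point is

$$y=w-\gamma f(w)=\big((1-c)\xi-k(\xi),\ s_0-R\big).$$

Hence $\|w-y\|\ge R$. The second component of $\gamma(f(w)-f(y))$ is $\mu R/2$, and its first component is bounded independently of $\xi\in B$ and $R$. For large $R$, the test (3) therefore accepts $\lambda=\gamma$. Since $C=H_1$ and $\chi(s_0-R)=0$,

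$$Zw=w-\gamma f(y)=\big(\xi+c(c-1)\xi+ck(\xi),\ s_0-(1-\mu/2)R\big)=(\Phi(\xi),s_1).$$

Finally, $\Gamma=\emptyset$ by Remark 2.5. $\square$

For constant steps, Lemma 3.2 is the only obstruction, apart from the case of equality.

**Theorem 3.5.** *Let $0\le\nu<L$ and $0<\lambda<1/L$, and let $\Phi$ be a Lipschitz system in $E$.*

(i) *If $Z_\lambda S$ contains $\Phi$ for some problem (1) with $f$ $\nu$-strongly monotone and $L$-Lipschitz, then $\operatorname{Lip}\Phi\le\Lambda$.*

(ii) *If $\operatorname{Lip}\Phi<\Lambda$, then $Z_\lambda S$ contains $\Phi$ for some such problem, with $H_1=H_2=E\times E\times\mathbb R$, $A=I$ and a suitable $\tau\in(0,1)$. In this problem $f$ is smooth, $VI(C,f)$ and $F(T)$ are singletons, and $\Gamma=\emptyset$.*

*In particular, the constant in Lemma 3.2 is best possible.*

*Proof.* Part (i) follows from Lemma 3.2, since $S$ is nonexpansive. We prove (ii) in three steps.

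**Step 1: the operator.** For $a\in\mathbb C$, consider

$$\Lambda'=\tfrac12|1-a|^2+\big|a+\tfrac12|1-a|^2\big|.$$

This equals $\Lambda$ at $a=m+i\sqrt{t^2-m^2}$. By continuity, we can fix $a$ with $\ell:=\operatorname{Re}a>m$, $|a|<t$ and $\Lambda'>\operatorname{Lip}\Phi$.

Identify $E\times E$ with the complexification of $E$, and write points of $H_1$ as $(\zeta,s)$. Put $e=(0,1)$ and $J(\zeta,s)=(i(\operatorname{Im}a)\zeta,0)$. The operator $J$ is skew-adjoint, $\|J\|\le1$ and $Je=0$.

Let $0<\varepsilon<\min\{\ell-m,t-|a|\}$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ which equals $1$ near $0$, vanishes on $[1/2,\infty)$, and satisfies $r|\chi'(r)|\le\varepsilon$. A slowly varying function of $\log r$ has these properties. Define

$$\lambda f(x)=\ell x+(2-\ell)e+\chi(\|x-e\|)J(x-e)-\chi(\|x\|)Jx.$$

The two cut-off terms vanish outside disjoint open balls. At each point, the derivative of $\lambda f$ therefore differs by at most $\varepsilon$ in norm from some $\ell I+cJ$ with $|c|\le1$. The latter operator has symmetric part $\ell I$ and norm at most $|a|$. So $f$ is $L$-Lipschitz and strongly monotone with modulus greater than $\nu$. In particular, $VI(C,f)$ is a singleton for every $C$.

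**Step 2: Tseng's map.** Let $C=\{(\zeta,s):\|\operatorname{Im}\zeta\|\le s\}$. If $s\le-\|\operatorname{Im}\zeta\|$, then $P_C(\zeta,s)=(\operatorname{Re}\zeta,0)$. For $w=(\zeta,1)$ with $\zeta$ small, we thus have

$$\lambda f(w)=(a\zeta,2),\qquad y=(\zeta',0),\qquad\lambda f(y)=(\bar a\zeta',2-\ell),$$

where $\zeta'=\operatorname{Re}((1-a)\zeta)$. Consequently

$$Z_\lambda(\zeta,1)=\Big(\big(a+\tfrac12|1-a|^2\big)\zeta+\tfrac12(1-\bar a)^2\bar\zeta,\ \ell\Big).$$

Choose $\omega\in\mathbb C$ with $|\omega|=1$ so that $(a+\frac12|1-a|^2)\omega$ and $(1-\bar a)^2\bar\omega$ have the same argument. Then, for some $\omega'$ with $|\omega'|=1$,

$$Z_\lambda(\omega\xi,1)=(\Lambda'\omega'\xi,\ell)\qquad\text{for all small }\xi\in E.\tag{14}$$

**Step 3: the constraint.** Let $j(\xi)=(\omega'\xi,\ell)$. Define a map $Q$ on $j(B)$ by

$$Q(j(\xi))=\big(\omega\Phi(\xi)/\Lambda',\ 1\big).$$

Its Lipschitz constant is $k=\operatorname{Lip}\Phi/\Lambda'<1$. Extend it to $H_1$ by Lemma 2.1. Choose $\tau\in(\frac{1+k}2,1)$, and put $\beta=0$ and $T=\tau^{-1}(Q-(1-\tau)I)$. Then $T$ is a contraction and $S=P_CQ$.

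If $B$ lies in a small ball, then $Q(j(B))\subset C$, and (14) gives $Z_\lambda Sj(\xi)=j(\Phi(\xi))$. Along these orbits $\|w-y\|\ge1$, so $\Gamma=\emptyset$ by Remark 2.5. $\square$

We now return to Algorithm 1 with its inertial and viscosity terms.

**Theorem 3.6.** *Let $0\le\nu<L$ and $\gamma L\le\mu$, so that $\lambda_n=\lambda:=\gamma$ for all $n$. Consider problems (1) with $f$ $\nu$-strongly monotone and $L$-Lipschitz.*

(i) *Suppose that (7) holds or that $f$ is affine. Assume (5), $\sum\theta_n\|x_n-x_{n-1}\|<\infty$, and $\Omega:=F(Z_\lambda S)\neq\emptyset$. Then Algorithm 1 converges strongly to $z=P_\Omega g(z)$. The assumption $\Omega\ne\emptyset$ is automatic if $C$ is bounded or (7) is strict.*

(ii) *Suppose that (7) fails. Then there are a problem in $\mathbb R^3$ with both parts solvable, an admissible $\tau$, a constant $g$ and starting points with the following properties. The set $\Omega$ is nonempty, but $\{x_n\}$ is bounded and has exactly two cluster points for all choices of $\alpha_n\to0$ and $\theta_n\in[0,1)$.*

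*Proof.* (i) The map $M=Z_\lambda S$ is nonexpansive by Lemma 3.2 or Lemma 3.3. If (7) is strict, it is a contraction. If $C$ is bounded, it has bounded range, and so it has a fixed point by Browder's theorem [4].

Let $v_n$ be as in Lemma 2.3, and let $\rho=\operatorname{Lip}g$. Then

$$\|x_{n+1}-v_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_n-v_n\|+\theta_n\|x_n-x_{n-1}\|.$$

The last terms are summable and $\sum\alpha_n=\infty$, so $x_n-v_n\to0$. Lemma 2.3 now gives the claim.

(ii) Choose $k\in(1,\Lambda)$ and apply Theorem 3.5(ii) to $\Phi(\xi)=-P_{[-1,1]}(k\xi)$ on $B=[-3,3]$. Then $j(0)\in\Omega$. Take $g\equiv j(0)$, $x_0=j(-1)$ and $x_1=j(1)$. By induction, $x_n=j(\xi_n)$, where

$$\xi_{n+1}=(1-\alpha_n)\Phi\big(\xi_n+\theta_n(\xi_n-\xi_{n-1})\big),$$

the signs of $\xi_n$ alternate, and $0<|\xi_n|\le1$. Because the signs alternate, the argument of $\Phi$ has modulus at least $|\xi_n|$. Hence

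$$|\xi_{n+1}|\ge(1-\alpha_n)\min\{k|\xi_n|,1\}.$$

For large $n$ we have $(1-\alpha_n)k\ge(1+k)/2>1$. From then on, $|\xi_n|$ grows geometrically until $k|\xi_n|\ge1$, and this last inequality persists. Thus $|\xi_n|\to1$, and the cluster points are $j(1)$ and $j(-1)$. $\square$

As $\nu/L\to0$, the largest step allowed by (7) is asymptotic to $\nu/(2L^2)$. This is one quarter of the bound $2\nu/L^2$ below which the plain gradient step $P_C(I-\lambda f)$ is a contraction. For $\nu=0$, no positive step satisfies (7).

**Corollary 3.7.** *Let $\Phi:B\to B$ be a Lipschitz system in $E$ and let $\bar\alpha\in(0,1)$. There are a problem of the kind in Theorem 3.4, a constant $g$ and a continuous affine map $\pi:H_1\to E$ with the following property. For every $\xi\in B$ there are starting points such that Algorithm 1 satisfies*

$$\pi(z_n)=\Phi^n(\xi),\qquad\pi(x_{n+1})=(1-\alpha_n)\Phi^n(\xi)\qquad(n\ge1)$$

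*for all choices of $\alpha_n\in(0,\bar\alpha]$ and $\theta_n\in[0,1)$. If $\max\{1,\operatorname{Lip}\Phi\}<(1-\bar\alpha)\Lambda$, a problem of the kind in Theorem 3.5(ii) can be used instead, with $\gamma=\lambda\le\mu/L$.*

*Proof.* We store successive states alternately in two copies of $E\times\mathbb R$. Let $a=1-\bar\alpha$, $r=\sup_{\xi\in B}\|\xi\|$ and $R>0$. In $(E\times\mathbb R)^2$, define

$$D_1=\{(s\xi,sR,s'\xi',s'R):\xi,\xi'\in B,\ s\in[a,2],\ s'\in[-1,0]\}.$$

Let $D_2$ be obtained from $D_1$ by exchanging the two copies. On $D_1$ put

$$\Psi(s\xi,sR,s'\xi',s'R)=(0,0,\Phi(\xi),R)\in D_2,$$

and define $\Psi:D_2\to D_1$ symmetrically.

For two points of $D_1$ at distance $d$,

$$a\|\xi_1-\xi_2\|\le\|s_1\xi_1-s_2\xi_2\|+r|s_1-s_2|\le(1+r/R)d,$$

and likewise in $D_2$. A point of $D_1$ and a point of $D_2$ are at least $\sqrt2aR$ apart, while their images are at most $\sqrt2(R+r)$ apart. Thus $\Psi$ is a Lipschitz system with

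$$\operatorname{Lip}\Psi\le a^{-1}(1+r/R)\max\{1,\operatorname{Lip}\Phi\}.$$

Apply Theorem 3.4 to $\Psi$, or take $R$ large and apply Theorem 3.5(ii). Let $j$ be the resulting embedding.

Let $e_n$ be the vector $(\Phi^{n-1}(\xi),R)$ placed in the first copy for odd $n$ and in the second for even $n$, with zero in the other copy. Take $g\equiv j(0)$, $x_0=j(0)$ and $x_1=j(e_1)$. Suppose that $x_i=j(c_ie_i)$ with $c_i\in[a,1]$ for $1\le i\le n$. Then, with $c_0e_0=0$,

$$u_n=j\big((1+\theta_n)c_ne_n-\theta_nc_{n-1}e_{n-1}\big)\in j(D_1\cup D_2).$$

Hence $z_n=j(e_{n+1})$ and $x_{n+1}=j((1-\alpha_n)e_{n+1})$, which completes the induction. Finally, $j$ has a continuous affine left inverse, so we can choose $\pi$ with $\pi(j(\eta,s,\eta',s'))=\eta+\eta'$. $\square$

In Theorem 3.5 the map $T$ is nonlinear, and the embedded system may be small compared with the inconsistency. Neither feature is needed for complicated behaviour. In the last two theorems we take

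$$H_1=E\times E\times\mathbb R,\quad H_2=E\times\mathbb R,\quad A(\xi,\eta,s)=(\eta,s),\quad T_\beta=-I,\quad\tau=\tfrac12.\tag{15}$$

The constraint is then $x\in N:=E\times\{0\}\times\{0\}$, and $S=P_CP_N$. If $C=H_1$, then $K_\lambda=Z_\lambda$.

**Theorem 3.8.** *Assume (15) and $C=H_1$. Let $0<\lambda<1/L$ and $0<\delta\le1$. Let $B$ be the closed unit ball of $E\ne\{0\}$, and let $X:B\to E$ satisfy $\|X\|\le1$ and $\operatorname{Lip}X\le1$. There is a convex function with an $L$-Lipschitz gradient $f$ and a minimizer at distance $\delta$ from $N$ such that*

$$SZ_\lambda(\xi,0,0)=(\xi+hX(\xi),0,0)\qquad(\xi\in B),\tag{16}$$

*where $h=(\lambda L)^5\delta^2/3200$.*

*The order $\delta^2$ is optimal. If (16) holds with $X(\xi)=\xi$ and $h>0$ for a monotone $L$-Lipschitz operator having a zero within distance $\delta$ of $N$, then $h\le\delta^2/2$.*

*Proof.* Put $c=t/2$, $\varepsilon=c\delta/5$ and $k(\xi)=\frac12((1-c\varepsilon^2)\xi+X(\xi))$. Then $\|k\|\le1$ and $\operatorname{Lip}k\le1$. We prescribe values and gradients on two sets.

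On $D_1=\{w(\xi)=(\xi,0,0):\xi\in B\}$, set

$$\psi(w(\xi))=\frac c2(\delta^2+\varepsilon^2\|\xi\|^2),\qquad G(w(\xi))=c(\varepsilon^2\xi,\varepsilon k(\xi),\delta).$$

Let $D_2$ consist of $x^*=(0,0,-\delta)$ and the points

$$y(\xi)=w(\xi)-G(w(\xi))=\big((1-c\varepsilon^2)\xi,-c\varepsilon k(\xi),-c\delta\big).$$

On $D_2$, let $\psi$ and $G$ be the value and gradient of the convex quadratic

$$(\xi,\eta,s)\mapsto\frac c2\Big(\big\|\eta+\tfrac{c\varepsilon}2\xi\big\|^2+(s+\delta)^2\Big).$$

Thus $G(x^*)=0$ and

$$G(y(\xi))=\Big(-\frac{c^3\varepsilon^2}4X(\xi),\ -\frac{c^2\varepsilon}2X(\xi),\ c(1-c)\delta\Big).\tag{17}$$

We check (4). It holds on $D_2$ because the gradient of the quadratic is $2c$-Lipschitz. For two points of $D_1$, the left side of (4) is at least

$$\Big(\frac c2\varepsilon^2-\frac c4(\varepsilon^4+\varepsilon^2)\Big)\|\xi-\xi'\|^2\ge0.$$

For mixed pairs, write $G=(G_1,G_2,G_3)$. At every point $(\xi,\eta,s)$ of $D_1\cup D_2$ we have $G_3=c(s+\delta)$ and

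$$\|\xi\|\le1,\quad\|\eta\|\le\frac\varepsilon2,\quad\|G_1\|\le c\varepsilon^2,\quad\|G_2\|\le c\varepsilon,\quad0\le\psi-\frac c2(s+\delta)^2\le\frac{c\varepsilon^2}2.$$

The last coordinates of a mixed pair satisfy $|s-s'|\ge c\delta=5\varepsilon$. In either order, the left side of (4) is therefore at least

$$\frac c4(s-s')^2-\Big(\frac12+2+1+2\Big)c\varepsilon^2\ge\frac34c\varepsilon^2.$$

The four subtracted terms bound, in turn, the remaining part of $\psi$, the inner products with $G_1$ and with $G_2$, and the remaining part of the squared norm.

Extend $\psi$ by Lemma 2.2 and let $f=\nabla\psi/\lambda$. Then $f$ is $L$-Lipschitz, $f(x^*)=0$, and $Z_\lambda w(\xi)=w(\xi)-G(y(\xi))$. By (17), formula (16) holds with $h=c^3\varepsilon^2/4=t^5\delta^2/3200$.

For optimality, let $p$ be the zero in question and let $p_1$ be its first component. Lemma 2.4 gives

$$\|(1+h)\xi-p_1\|^2\le\|Z_\lambda(\xi,0,0)-p\|^2\le\|\xi-p_1\|^2+\delta^2.$$

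Adding these inequalities for two opposite unit vectors yields $(1+h)^2\le1+\delta^2$. $\square$

The affine case of Theorem 3.6(i) has no counterpart for (2), however small the step is.

**Theorem 3.9.** *Assume (15), $0<\nu<L$ and $0<\lambda<1/L$. There is a quadratic function whose gradient $f$ is $\nu$-strongly monotone and $L$-Lipschitz and has the following property. For every Lipschitz system $\Phi$ in $E$ with*

$$\operatorname{Lip}(\Phi-I)\le\lambda^2(L-\nu)^2/16,$$

*there is a bounded closed convex set $C$ such that $\Gamma=\emptyset$ and $SK_\lambda$ contains $\Phi$.*

*Proof.* Put $a=(t+m)/2$, $b=(t-m)/2$ and $c=b^2/4$, and define

$$\lambda f(\xi,\eta,s)=\big(a\xi+b\eta,\ b\xi+a\eta,\ as+1+\tfrac a2\big).$$

Its linear part is self-adjoint with spectrum in $[m,t]$.

Assume that $B$ lies in the ball of radius $\varepsilon$ about $0$. Let $X=\Phi-I$, so that $\operatorname{Lip}X\le c$ and $\|X\|\le2\varepsilon$. For $\xi\in B$, define

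$$V(\xi)=((1-a)\xi,-b\xi),\qquad Y(\xi)=\Big(c\xi-X(\xi),\ -\frac{ac\xi+(1-a)X(\xi)}b\Big).$$

Writing $Y=(Y_1,Y_2)$ and using $b<1/2$, we find

$$\langle V(\xi),Y(\xi')\rangle=c\langle\xi,\xi'\rangle,\qquad aY_1+bY_2=-X,\qquad(\operatorname{Lip}Y)^2\le4c^2+\frac{c^2}{b^2}\le\frac c2.\tag{18}$$

For small $\varepsilon$, the function

$$d(\xi)=\sqrt{a^2/4+c\|\xi\|^2-\|Y(\xi)\|^2}$$

is well defined and has Lipschitz constant $O(\varepsilon)$. Hence $\widehat Y=(Y,d)$ satisfies

$$(\operatorname{Lip}\widehat Y)^2\le c,\qquad\|\widehat Y(\xi)\|^2=a^2/4+c\|\xi\|^2.\tag{19}$$

Put $w(\xi)=(\xi,0,0)$, $y(\xi)=(Y(\xi),d(\xi)-1-a/2)$ and

$$v(\xi)=w(\xi)-\lambda f(w(\xi))-y(\xi)=(V(\xi),0)-\widehat Y(\xi).$$

By (18) and (19), for all $\xi,\xi'\in B$,

$$\begin{aligned}\langle v(\xi),y(\xi')-y(\xi)\rangle&=c\langle\xi,\xi'-\xi\rangle-\langle\widehat Y(\xi),\widehat Y(\xi')-\widehat Y(\xi)\rangle\\&=\tfrac12\big(\|\widehat Y(\xi')-\widehat Y(\xi)\|^2-c\|\xi'-\xi\|^2\big)\le0.\end{aligned}\tag{20}$$

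Define

$$C=\{x:\|x\|\le2\text{ and }\langle v(\xi),x-y(\xi)\rangle\le0\text{ for all }\xi\in B\}.$$

Let $e=(0,0,1)$. As $\varepsilon\to0$, uniformly on $B$,

$$w\to0,\qquad y\to-e,\qquad v\to-\tfrac a2e,\qquad w-\lambda f(y)\to\big(\tfrac a2-1\big)e.$$

For small $\varepsilon$, (20) shows that $y(\xi)\in C$. Since $v(\xi)$ is normal to $C$ at $y(\xi)$, we get $P_C(w(\xi)-\lambda f(w(\xi)))=y(\xi)$.

At the points $w(\xi)$ and $w(\xi)-\lambda f(y(\xi))$, the inner products defining $C$ tend uniformly to $-a/2$ and $-a^2/4$ respectively. So these points also belong to $C$ for small $\varepsilon$. Consequently $K_\lambda w(\xi)=w(\xi)-\lambda f(y(\xi))$, whose first component is $\xi+X(\xi)=\Phi(\xi)$ by (18). It follows that

$$SK_\lambda w(\xi)=P_Cw(\Phi(\xi))=w(\Phi(\xi)).$$

Since $\|w-y\|$ is close to $1$, Remark 2.5 gives $\Gamma=\emptyset$. $\square$

**Remark 3.10.**

1. Theorem 3.9 applies to the time-$h$ map of any Lipschitz vector field on $\mathbb R^d$, restricted to a compact invariant set, once $h$ is small. Thus the sequence $\{w_n\}$ of (2) can sample the Lorenz attractor. On the same data, Algorithm 1 converges strongly under the parameter conditions of Theorem 3.6(i).
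2. The sharpness in Theorems 3.5 and 3.6 refers to the whole range $0<\tau\|A\|^2<1$. We do not determine the threshold for a prescribed $\tau$, and Theorem 3.5 does not decide the case $\operatorname{Lip}\Phi=\Lambda$.

## 4. EXAMPLE

We give a planar instance of Theorem 3.4 that can be checked by hand. As in the numerical example of [14], take $\gamma=1$, $l=\mu=\frac12$, $T=-4I$ and $\beta=\frac35$. Let $H_1=C=\mathbb R^2$, $A(\xi,s)=s$ and $\tau=\frac12$. With $\hat\xi=P_{[-1,1]}\xi$, define

$$f(\xi,s)=\Big(4\xi+P_{[0,1]}\big(1+\tfrac s8\big)\,\frac{1-2|\hat\xi|-13\hat\xi}4,\ \ 8+\frac s4\Big).$$

This is (12) with $c=4$ and $R=8$ for the tent map $\Phi(\xi)=1-2|\xi|$ on $[-1,1]$. By (13), $f$ is $\frac1{32}$-strongly monotone. Its only zero is $(0,-32)$, which violates the constraint $s=0$.

For $|\xi|\le1$ and $w=S(\xi,s)=(\xi,0)$, we have

$$f(w)=\Big(\frac{\Phi(\xi)+3\xi}4,8\Big),\qquad y=\Big(\frac{\xi-\Phi(\xi)}4,-8\Big),\qquad f(y)=(\xi-\Phi(\xi),6).$$

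Thus $\|f(w)-f(y)\|\le\frac52<4\le\frac12\|w-y\|$. The first trial step is accepted, and

$$ZS(\xi,s)=(1-2|\xi|,-6).$$

Now take $g(x)=x/3$ and $\alpha_n=1/(n+1)$, again as in [14], and let $\theta_n=0$. All hypotheses of [14, Theorem 3.4] hold except $\Gamma\ne\emptyset$. If $|\xi_1|\le1$, the first coordinates of the iterates stay in $[-1,1]$ and satisfy

$$\xi_{n+1}=\frac{\xi_n}{3(n+1)}+\frac n{n+1}(1-2|\xi_n|).$$

A limit must be a fixed point of $\Phi$, hence $\frac13$ or $-1$. Two runs with the same limit eventually have the same sign. From then on, each step with $n\ge2$ multiplies their distance by at least $(2n-\frac13)/(n+1)\ge\frac{11}9$, so the runs must coincide from some index onward. Each step is at most two-to-one. Therefore Algorithm 1 converges for at most countably many values of $\xi_1\in[-1,1]$.
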